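\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Erl}{\operatorname{Erl}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Near-insensitivity in the machine repair problem]{Near-insensitivity in the machine repair problem with many machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a server who attends $N$ service points. At each point a customer must be prepared before being served, and the server takes any customer that is ready. This is the machine repair problem. For exponential service times, the utilisation of the server depends on the preparation times only through their mean. We determine how far this insensitivity can fail when $N$ is large. Fix a service time distribution with finite coefficient of variation $c$. The largest difference in utilisation between two preparation time distributions with the same mean is then $(|c-1|\sqrt{2/\pi}+o(1))/\sqrt N$. More precisely, up to an error $o(N^{-1/2})$ that is uniform over all preparation time distributions with finite mean, the fraction of time that the server waits lies between Erlang's loss formula and an explicit value that belongs to constant preparation times. Both bounds are attained up to the same error. Under a regularity condition on the preparation time density, we also find the asymptotic waiting time distribution at critical load, and we compare it with that of a server who visits the points in cyclic order.
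\end{abstract}

\maketitle

\section{Introduction}
This paper is about a server whose customers need time to get ready. We ask how much the server's waiting time depends on the distribution of that time, once its mean is known.

Think of a technician who looks after $N$ test rigs. Loading a rig requires the technician, after which the rig runs unattended. When all rigs are running, the technician waits. Loading is routine work, and its duration is well documented. The running times depend on what is being tested, and often only their mean is known. One would like to know whether this is enough to predict how busy the technician will be.

This is the machine repair problem. Following Vlasiou and Adan \cite{VA}, we speak of service points, service times and preparation times instead of machines, repair times and life times. The problem has classical solutions when one of the two distributions is exponential. For exponential preparation times see Tak\'acs \cite[Chapter 5]{Tak}. For exponential service times, the fraction of time that the server waits is given by Erlang's loss formula and depends on the preparation times only through their mean; see Sevastyanov \cite{Sev} and Bunday and Scraton \cite{BS}. Vlasiou and Adan computed the waiting time of the server for two points, Erlang preparation times and general service times. They observed numerically that its mean hardly reacts to the variability of the preparation times, even when the service times are far from exponential, and they pointed to the Erlang loss model as the reason. They saw no such effect for a server who must alternate between the points. Dorsman, Perel and Vlasiou \cite{DPV} extended both models to $N$ points.

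We shall determine the size of this near-insensitivity for large $N$. Let the service times have mean one and finite variance $c^2$, and let the preparation times have mean $b$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, put
\begin{equation}\label{Psi}
\Psi(v,x)=\sqrt v\,\frac{\varphi(x/\sqrt v)}{\Phi(x/\sqrt v)},\qquad \Psi(0,x)=x^-=\max\{0,-x\}.
\end{equation}
We prove that the fraction of time that the server waits lies between
\[
\Psi(b,N-b)/b\qquad\text{and}\qquad\Psi(c^2b,N-b)/b,
\]
up to an error $o(b^{-1/2})$. The error is uniform in $N$ and in the preparation time distribution, on which we assume nothing beyond its mean. The first value is Erlang's formula, and it is attained by very irregular preparation times. The second is attained by constant ones. These identifications hold up to the same error. For example, when $b=N$ the two extreme mean waiting times are $\sqrt{2/(\pi N)}$ and $c\sqrt{2/(\pi N)}$, up to $o(N^{-1/2})$. To this order, insensitivity holds if and only if $c=1$.

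The closest earlier work concerns heavy traffic with a fixed distribution. For the related loss system with renewal input and exponential holding times, Borovkov \cite{Bor} showed that the lost traffic at critical load is asymptotically $\Psi(zb,N-b)$ with $z=(1+c^2)/2$. For a general holding time $B$, Whitt \cite{Whi}, building on an approximation of Hayward, proposed the same expression with the peakedness $z=1+(c^2-1)b^{-1}\int_0^\infty\p[B>t]^2dt$. This number lies between $1$ and $c^2$, so the heuristic suggests the interval that we establish. Krichagina and Puhalskii \cite{KP} proved functional limit theorems for the machine repair problem on finite time intervals, and we use their separation of the noise into a part due to service and a part due to preparation. Wang and Chakraborty \cite{WC} obtain fluid limits of loss systems from a reflection map of Volterra type, of which Lemma \ref{l:comp} below uses a discrete form.

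A limit theorem for a fixed distribution does not bound the worst case, because the worst distribution may change with $N$ and need not give Gaussian fluctuations. We therefore take no limit in the preparation times. We show instead that the long-run waiting time is uniformly close to a \emph{convex} functional of two independent noises. Jensen's inequality then places it between two systems with exponential service times, one with $N$ points and one with about $N/c^2$ points. Erlang's formula is exact for both. The results are asymptotic and give no numerical bound for two points.

Section \ref{s:model} describes the model. Section \ref{s:mean} contains the main theorem and its proof. In Section \ref{s:dist} we derive the waiting time distribution for preparation times with a regular density, and in Section \ref{s:comp} we compare the system with its alternating counterpart. An estimate of Erlang's formula is given in the appendix.

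\section{The model}\label{s:model}
There are $N\geqslant1$ service points, each with an infinite supply of customers. When a service ends, the next customer at that point begins his preparation. The server works whenever a prepared customer is present, and at time zero all $N$ points have one. Let $A_n$ be the $n$-th service time, $D_n$ the time at which that service ends, and $B_n$ the preparation time that starts at $D_n$. The sequences $\{A_n\}$ and $\{B_n\}$ are nonnegative, i.i.d.\ and mutually independent, with distributions $F_A$ and $F_B$. Throughout,
\[
\e[A]=1,\qquad \operatorname{Var}[A]=c^2<\infty,\qquad \e[B]=b\in(0,\infty).
\]
The letter $C$ denotes constants that may change from line to line. Unless stated otherwise, they depend only on $F_A$.

With $D_0=0$ we have
\begin{equation}\label{rec}
D_n=\max\{D_{n-1},T_n\}+A_n,
\end{equation}
where $T_n=0$ for $n\leqslant N$, and otherwise $T_n$ is the $(n-N)$-th smallest of the numbers $D_i+B_i$, $1\leqslant i<n$. The waiting time of the server before the $n$-th service is $W_n=D_n-D_{n-1}-A_n$.

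Put $D_n^*=\max_{i\leqslant n}(D_i+B_i)$. Induction on $k$ in \eqref{rec} gives $D_{n+k}\leqslant D_n^*+D_k'$, where $D'$ is built from the variables with indices above $n$. Hence $D^*$ is subadditive. Also $0\leqslant D_n^*-D_n\leqslant\max_{i\leqslant n}B_i=o(n)$. By the subadditive ergodic theorem, $n^{-1}\sum_{i\leqslant n}W_i$ converges to a constant, almost surely and in mean. We call this constant $\e[W]$. The utilisation $\theta$, which is also the throughput, and the fraction $I$ of time that the server waits are
\[
\theta=\frac1{1+\e[W]},\qquad I=1-\theta.
\]
Since $B_1+\dots+B_n\leqslant ND_n^*$, we have $b\theta\leqslant N$, and so
\begin{equation}\label{little}
bI\geqslant(N-b)^-.
\end{equation}
By \eqref{rec}, $D_n$ is nondecreasing and positively homogeneous in the input. It follows that
\begin{equation}\label{scale}
\text{if $B$ is replaced by $sB$ with $s\geqslant1$, then neither $I$ nor $b\theta$ decreases.}
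\end{equation}

If $A$ is exponential, the number of customers in preparation evolves as the number of busy servers in an $M/G/N/N$ system. By \cite{Sev}, for every $F_B$ we then have
\begin{equation}\label{erl}
I=\Erl(N,b)=\frac{b^N/N!}{\sum_{k=0}^Nb^k/k!}.
\end{equation}
We show in Appendix \ref{s:app} that, with an absolute constant $C$,
\begin{equation}\label{normal}
|b\Erl(N,b)-\Psi(b,N-b)|\leqslant Cb^{2/5},\qquad b\geqslant1,\ N\geqslant1.
\end{equation}

The function $\psi=\varphi/\Phi$ is convex with $-1<\psi'<0$ (Sampford \cite{Sam}), and the usual bounds on Mills' ratio give $0\leqslant\psi(\beta)-\beta^-\leqslant1/|\beta|$. Consequently $0\leqslant\psi(\beta)-\beta\psi'(\beta)\leqslant\psi(0)$. Thus $\Psi$ is $1$-Lipschitz in $x$, and
\begin{equation}\label{prop}
0\leqslant\Psi(v,x)-x^-\leqslant\frac v{|x|},\qquad
0\leqslant\frac{\partial}{\partial\sigma}\Psi(\sigma^2,x)\leqslant\sqrt{2/\pi}.
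\end{equation}

\section{The mean waiting time}\label{s:mean}
We state the results for $I$, from which $\e[W]=I/(1-I)$. Put $z_-=\min\{1,c^2\}$ and $z_+=\max\{1,c^2\}$.

\begin{theorem}[Near-insensitivity]\label{t:main}
There is a nondecreasing function $\varepsilon$, depending only on $F_A$, with $\varepsilon(b)=o(\sqrt b)$ as $b\to\infty$, such that for every $N$ and every $F_B$ with mean $b$,
\begin{equation}\label{main}
\Psi(z_-b,N-b)-\varepsilon(b)\leqslant bI\leqslant\Psi(z_+b,N-b)+\varepsilon(b).
\end{equation}
Both bounds are sharp:
\begin{enumerate}
\item[(i)] if $B$ is constant, then $|bI-\Psi(c^2b,N-b)|\leqslant\varepsilon(b)$;
\item[(ii)] if $b\geqslant1$ and $B$ equals $b^2$ with probability $1/b$ and zero otherwise, then $|bI-\Psi(b,N-b)|\leqslant\varepsilon(b)$.
\end{enumerate}
If $\e[A^3]<\infty$, one can take $\varepsilon(b)=O(b^{2/5}\sqrt{\log b})$.
\end{theorem}

\begin{corollary}\label{c:gap}
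Fix $F_A$. Let $\Delta_N$ be the supremum of the difference in utilisation over all pairs of preparation time distributions with a common finite mean. Then
\[
\lim_{N\to\infty}\sqrt N\,\Delta_N=|c-1|\sqrt{2/\pi}.
\]
\end{corollary}

\begin{proof}
Uniformly in $b\geqslant N/2$, Theorem \ref{t:main} shows that the largest difference at mean $b$ is
\[
b^{-1}|\Psi(c^2b,N-b)-\Psi(b,N-b)|+o(N^{-1/2}).
\]
By \eqref{prop}, the first term is at most $|c-1|\sqrt{2/(\pi b)}$, with equality at $b=N$. For $b\leqslant N-N^{3/4}$ it is also at most $z_+N^{-3/4}$. If $b<N/2$, we scale $B$ up to mean $N/2$ and obtain $I=o(N^{-1/2})$ uniformly from \eqref{scale}, \eqref{prop} and \eqref{main}.
\end{proof}

The same argument describes the role of the service times.

\begin{theorem}\label{t:var}
Let $F_A$ and $F_{A'}$ have mean one and finite variances $c^2\leqslant c'^2$. Let $I$ and $I'$ be the corresponding fractions of time spent waiting, for the same $N$ and $F_B$. Then $I\leqslant I'+o(b^{-1/2})$ as $b\to\infty$, uniformly in $N$ and $F_B$. In particular, $|I-I'|=o(b^{-1/2})$ if $c=c'$.
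\end{theorem}

The rest of this section proves the two theorems.

\subsection{A covering problem}
Let $\tau$ be a random variable with values in $\{1,2,\dots\}$ and finite mean $\mu$. Put $g_k=\p[\tau>k]$, so that $g_0=1$ and $\sum_{k\geqslant0}g_k=\mu$. For a sequence $l=(l_j)_{j\geqslant1}$ write $(g*l)_j=\sum_{i=1}^jg_{j-i}l_i$. If $\Lambda_j=l_1+\dots+l_j$, with $\Lambda_j=0$ for $j\leqslant0$, then
\begin{equation}\label{parts}
(g*l)_j=\Lambda_j-\sum_{k\geqslant1}\p[\tau=k]\Lambda_{j-k}.
\end{equation}
For a real sequence $y$ define
\[
\Gamma_n(y)=\min\Bigl\{\sum_{j=1}^nl_j:\ l\geqslant0,\ (g*l)_j\geqslant y_j\text{ for all }j\leqslant n\Bigr\}.
\]
This function is nondecreasing, positively homogeneous and subadditive in $y$, and hence convex. The next lemma is the usual minimality property of a reflection term.

\begin{lemma}\label{l:comp}
If $l\geqslant0$, and $(g*l)_j\leqslant y_j$ whenever $l_j>0$, then $l_1+\dots+l_n\leqslant\Gamma_n(y)$.
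\end{lemma}

\begin{proof}
Let $l'$ be feasible for $\Gamma_n(y)$, with partial sums $\Lambda'$. We show by induction that $\Lambda_j\leqslant\Lambda_j'$ for $j\leqslant n$. The step is trivial if $l_j=0$. Otherwise \eqref{parts} gives
\[
\Lambda_j\leqslant y_j+\sum_k\p[\tau=k]\Lambda_{j-k}\leqslant y_j+\sum_k\p[\tau=k]\Lambda'_{j-k}\leqslant\Lambda'_j.\qedhere
\]
\end{proof}

For a sequence $y$ of integrable random variables put
\[
\av y=\limsup_{n\to\infty}\frac1n\sum_{j=1}^n\e[y_j],\qquad
\gamma(y)=\limsup_{n\to\infty}\frac\mu n\,\e[\Gamma_n(y)],
\]
and $\|y\|=\max\{\gamma(y),\gamma(-y)\}$. The functional $\gamma$ is nondecreasing, positively homogeneous and subadditive. Adding a sequence $e$ to $y$ therefore changes $\gamma(y)$ by at most $\|e\|$. By Jensen's inequality, for every $\sigma$-field $\mathcal G$,
\begin{equation}\label{jensen}
\gamma(\e[y\mid\mathcal G])\leqslant\gamma(y).
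\end{equation}
The following estimates involve $\tau$ only through its mean. This is the source of the uniformity in Theorem \ref{t:main}. We write $\nabla y_j=y_j-y_{j-1}$, with $y_0=0$.

\begin{lemma}\label{l:est}
\begin{enumerate}
\item[(a)] For every $h\geqslant0$, $\gamma(y)\leqslant h+\mu\av{(y-h)^+}$.
\item[(b)] $\gamma(g*l)\leqslant\mu\av{l^+}$.
\item[(c)] If $\e[\exp y_j]\leqslant1$ for all $j$, then $\gamma(y)\leqslant1+\log\mu$.
\item[(d)] If $\xi$ is a sequence of square-integrable martingale differences, then $\|g*\xi\|\leqslant3\sqrt{\mu\av{\xi^2}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_j$ be the probability that a renewal process with increments $\tau$, started at zero, visits $j-1$. Then $g*u=1$ and $u_1+\dots+u_n\sim n/\mu$. The sequence $hu+(y-h)^+$ is feasible for $\Gamma_n(y)$, which gives (a). The sequence $l^+$ is feasible for $\Gamma_n(g*l)$, which gives (b). For (c), take $h=\log\mu$ in (a) and use $t^+\leqslant e^t$.

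For (d), let $M_j=\xi_1+\dots+\xi_j$ and fix $h>0$. Put $\tilde M_0=0$. Let $\tilde M_j=M_j$ if $|M_j-\tilde M_{j-1}|>h$, and $\tilde M_j=\tilde M_{j-1}$ otherwise. The nonzero increments of $\tilde M$ exceed $h$ in absolute value, and they are increments of $M$ between successive stopping times. Hence
\[
\e\sum_{j\leqslant n}|\nabla\tilde M_j|\leqslant\frac1h\,\e\sum_{j\leqslant n}(\nabla\tilde M_j)^2\leqslant\frac1h\,\e[M_n^2].
\]
Since $|M-\tilde M|\leqslant h$, equation \eqref{parts} gives $|g*\xi-g*\nabla\tilde M|\leqslant2h$. By (a) and (b), $\|g*\xi\|\leqslant2h+\mu\av{\xi^2}/h$. It remains to minimise over $h$.
\end{proof}

\subsection{Reduction to independent noise}
Let $b\geqslant3$, and let $m$ be an integer with $\log b\leqslant m\leqslant b$. We cut time into slots $[(j-1)m,jm)$, $j\geqslant1$, and take
\[
\tau=\lceil B/m\rceil+1,\qquad\text{so that}\qquad b\leqslant m\mu\leqslant b+2m\leqslant3b.
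\]
Let $\tau_{i,l}$, $i,l\geqslant1$, be independent copies of $\tau$. The noise caused by $k$ preparations in every slot is
\[
K^{(k)}_j=\sum_{i=1}^j\sum_{l=1}^k\bigl(\ind\{\tau_{i,l}>j-i\}-g_{j-i}\bigr).
\]
Let $Z=(Z_j)$ be i.i.d.\ standard normal variables, independent of the $\tau_{i,l}$.

Two quantities that depend only on $F_A$ enter the error. One is
\[
\rho(b)=\inf_{h\geqslant0}\bigl(h+b\,\e[(A-h)^+]\bigr).
\]
The other is the least $L^2$ distance $\delta_m$, over all couplings, between $cZ_1$ and $m^{-1/2}\sum_{l\leqslant m}(1-A_l)$.

\begin{proposition}\label{p:rep}
For all $N$ and $F_B$, and with $b$ and $m$ as above,
\begin{multline*}
\bigl|bI-\gamma\bigl(K^{(m)}+c\sqrt m\,g*Z+b-N\bigr)\bigr|\\
\leqslant C\Bigl(m+\sqrt{(bI+b/\sqrt m)\log b}+\sqrt b\,\delta_m+\rho(b)\Bigr).
\end{multline*}
\end{proposition}

\begin{proof}
We build the system from two independent i.i.d.\ arrays. The $l$-th service that starts in slot $j$ lasts $A_{j,l}$, and the $l$-th preparation that starts in slot $j$ lasts $B_{j,l}$. Each new duration is an unused entry selected on the basis of the past, so the system has the correct law. Take $\tau_{j,l}=\lceil B_{j,l}/m\rceil+1$.

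Let $Y_j$ and $X_j$ be the numbers of services that start and end in slot $j$, respectively. Let $L_j$ be the time the server waits in that slot, so that $n^{-1}\e[L_1+\dots+L_n]\to mI$. Order the indices $(j,l)$ lexicographically. The event $\{Y_j\geqslant l\}$ is determined by the $B$-array and the entries of the $A$-array before $(j,l)$. The event $\{X_j\geqslant l\}$ is determined by the $A$-array and the entries of the $B$-array before $(j,l)$. The martingale arguments below refer to these two filtrations.

\smallskip
\emph{Step 1: the number of services in a slot.}
If $Y_j>l$, then $A_{j,1}+\dots+A_{j,l}<m$. Hence $\p[Y_j>l]\leqslant e^m\,\e[e^{-A}]^l$. Since $X_j\leqslant Y_j+1$, there is a constant $C_0$, depending only on $F_A$, with
\begin{equation}\label{tail}
\e[Y_j]\leqslant Cm,\qquad\e[(X_j-C_0m)^+]\leqslant Ce^{-m}.
\end{equation}
Let $r_j$ be the work that remains at time $jm$ on services started before that time, and let $\chi_j=\sum_{i\leqslant j}(Y_i-X_i)\in\{0,1\}$. The work started in slot $j$ equals $m-L_j+\nabla r_j$. Therefore
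\begin{equation}\label{balance}
X_j=m-L_j+\zeta_j+\xi_j+\nabla r_j-\nabla\chi_j,
\end{equation}
where
\[
\zeta_j=\sum_{l\leqslant m}(1-A_{j,l}),\qquad\xi_j=\sum_{l\leqslant Y_j}(1-A_{j,l})-\zeta_j.
\]
The $\xi_j$ are martingale differences with $\e[\xi_j^2]=c^2\e|Y_j-m|$, and $\e[(\zeta_j+\xi_j)^2]=c^2\e[Y_j]\leqslant Cm$. Moreover $(\nabla r_j)^+\leqslant(\sum_{l\leqslant Y_j}A_{j,l}^2)^{1/2}$, which has mean at most $C\sqrt m$ by Wald's identity. A nonnegative sequence that starts at zero has total decrease at most its total increase, so $\av{|\nabla r|}\leqslant C\sqrt m$. Now \eqref{balance} gives
\begin{equation}\label{V}
\mu\av{|X-m|}+\mu\av{|Y-m|}\leqslant CV,\qquad\text{where }V=bI+b/\sqrt m.
\end{equation}

\smallskip
\emph{Step 2: the waiting times nearly solve the covering problem.}
Put
\[
Q_j=\sum_{i\leqslant j}\sum_{l\leqslant X_i}\ind\{\tau_{i,l}>j-i\},\qquad
d_j=\sum_{i\leqslant j}\sum_{l\leqslant X_i}\ind\{j-i<\tau_{i,l}\leqslant j-i+2\}.
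\]
A preparation that starts in slot $i$ and is in progress at some time in slot $j$ lasts longer than $(j-i-1)m$, so it is counted in $Q_j$. Thus $Q_j\geqslant N$ whenever $L_j>0$. A preparation that is counted in $Q_j$ but not in $d_j$ lasts longer than $(j-i+1)m$, so it is in progress at time $jm$. Thus $Q_j\leqslant N+d_j$ for every $j$.

Write $Q=g*X+K^{(m)}+e$, where
\[
e_j=\sum_{i\leqslant j}\sum_{l\geqslant1}\bigl(\ind\{l\leqslant X_i\}-\ind\{l\leqslant m\}\bigr)\bigl(\ind\{\tau_{i,l}>j-i\}-g_{j-i}\bigr).
\]
By \eqref{balance} we have $Q-N=y-g*L$, with
\[
y=K^{(m)}+g*\zeta+g*m-N+e+g*\xi+g*\nabla r-g*\nabla\chi.
\]
So $(g*L)_j\leqslant y_j$ whenever $L_j>0$, and $g*L\geqslant y-d$ everywhere. Lemma \ref{l:comp} and the definition of $\Gamma_n$ give $\Gamma_n(y-d)\leqslant L_1+\dots+L_n\leqslant\Gamma_n(y)$. Hence
\begin{equation}\label{sandwich}
\gamma(y)-\gamma(d)\leqslant m\mu I\leqslant\gamma(y),\qquad|m\mu I-bI|\leqslant2m.
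\end{equation}

\smallskip
\emph{Step 3: errors due to the preparation times.}
Let $p_k=\p[k<\tau\leqslant k+2]$, so that $\sum_kp_k\leqslant2$. A Bernoulli variable $J$ with mean $q$ satisfies $\e[e^J]\leqslant e^{2q}$, and $\e[e^{s(J-q)}]\leqslant e^{s^2q}$ for $|s|\leqslant1$. Conditioning successively on the entries of the $B$-array and using Fatou's lemma, we get for $0<s\leqslant1$
\[
\e\exp\bigl(d_j-2(p*X)_j\bigr)\leqslant1,\qquad
\e\exp\bigl(\pm se_j-s^2(g*|X-m|)_j\bigr)\leqslant1.
\]
By Lemma \ref{l:est}(a) and \eqref{tail}, $\gamma(p*X)\leqslant2C_0m+C\mu e^{-m}\leqslant Cm$. Lemma \ref{l:est}(c) then gives $\gamma(d)\leqslant Cm$. In the same way, Lemma \ref{l:est}(b), (c) and \eqref{V} give $\|e\|\leqslant CsV+(1+\log\mu)/s$. With $s^2=\log b/(V+\log b)$ this becomes
\[
\|e\|\leqslant C\bigl(\sqrt{V\log b}+m\bigr).
\]

\smallskip
\emph{Step 4: errors due to the service times.}
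Since $(g*m)_j\to m\mu$, Lemma \ref{l:est}(a) gives $\|g*m-b\|\leqslant2m$. By \eqref{parts}, $|g*\nabla\chi|\leqslant1$. Lemma \ref{l:est}(d) and \eqref{V} give $\|g*\xi\|\leqslant C\sqrt V$.

Next, split $r=\min\{r,h\}+r'$ with $r'=(r-h)^+$. By \eqref{parts}, the first part contributes at most $h$ to $|g*\nabla r|$. For the second part, $(\nabla r'_j)^+\leqslant\sum_{l\leqslant Y_j}(A_{j,l}-h)^+$, so $\av{|\nabla r'|}\leqslant Cm\,\e[(A-h)^+]$ as in Step 1. Lemma \ref{l:est}(b) now gives $\|g*\nabla r\|\leqslant C\rho(b)$.

Finally, the $\zeta_j$ are i.i.d.\ and independent of $K^{(m)}$. Couple each $\zeta_j/\sqrt m$ optimally with $cZ_j$, independently for different $j$ and independently of the $B$-array. Lemma \ref{l:est}(d) gives $\|g*(\zeta-c\sqrt mZ)\|\leqslant C\sqrt b\,\delta_m$. Inserting these estimates in \eqref{sandwich} completes the proof.
\end{proof}

\begin{lemma}\label{l:small}
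We have $\rho(b)=o(\sqrt b)$ and $\delta_m\to0$. If $\e[A^3]<\infty$, then $\rho(b)\leqslant Cb^{1/3}$ and $\delta_m^2\leqslant C/\sqrt m$.
\end{lemma}

\begin{proof}
For the first claim, use $\e[(A-h)^+]\leqslant\e[A^2;A>h]/h$ with $h$ an arbitrarily small multiple of $\sqrt b$. With a third moment, use $\e[(A-h)^+]\leqslant\e[A^3]/h^2$ and $h=b^{1/3}$.

If $c=0$, then $\delta_m=0$. Otherwise let $F_m$ be the distribution function of the standardised sum. The central limit theorem and the equality of second moments give $\delta_m\to0$. The monotone coupling and the inequality $(s-t)^2\leqslant2\bigl|s|s|-t|t|\bigr|$ give
\[
\delta_m^2\leqslant4c^2\int|t|\,|F_m(t)-\Phi(t)|\,dt.
\]
If $\e[A^3]<\infty$, then $|F_m(t)-\Phi(t)|\leqslant Cm^{-1/2}(1+|t|)^{-3}$ by Nagaev \cite{Nag}, and the last claim follows.
\end{proof}

\subsection{Comparison with two exponential systems}
\begin{proof}[Proof of Theorems \ref{t:main} and \ref{t:var}]
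Write $x=N-b$. All terms in the theorems are bounded when $b$ is bounded, so we may assume that $b$ is large.

\emph{Suppose first that $x\geqslant-b^{3/4}$.} Take $m=\lceil b^{2/5}\rceil$ and put $\eta=b^{2/5}\sqrt{\log b}$. This fixes $\tau$, $g$ and $\gamma$. For integers $k\geqslant1$ and real $\sigma\geqslant0$ define
\[
G(k,\sigma)=\gamma\Bigl(\frac mkK^{(k)}+\sigma\sqrt m\,g*Z-x\Bigr).
\]
This function does not involve $F_A$. We claim that
\begin{equation}\label{mono}
G(k,\sigma)\text{ is nonincreasing in }k\text{ and nondecreasing in }\sigma.
\end{equation}
Indeed, raising $\sigma$ amounts in law to adding an independent centred Gaussian sequence. For $k<k'$, the sequence $K^{(k')}/k'$ is the conditional expectation of $K^{(k)}/k$ given $Z$ and the unordered samples $\{\tau_{i,1},\dots,\tau_{i,k'}\}$, $i\geqslant1$. Both claims therefore follow from \eqref{jensen}.

Now let $z=m/k$ lie between two positive constants that depend only on $c$. Consider an auxiliary system with $N'=\lceil N/z\rceil$ points, exponential service times of mean one, and preparation times $B/z$ of mean $b'=b/z$. With slots of length $k$, this system has \emph{the same} $\tau$, $g$ and $\gamma$ as the original one. Its server waits a fraction $\Erl(N',b')$ of the time, and $b'\Erl(N',b')\leqslant Cb^{3/4}$ by \eqref{normal} and \eqref{prop}. Proposition \ref{p:rep}, Lemma \ref{l:small} and \eqref{normal} give
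\[
\gamma\bigl(K^{(k)}+\sqrt k\,g*Z-x/z\bigr)=\Psi(b/z,x/z)+O(\eta),
\]
where the rounding in $N'$ changes each side by at most one. Multiplying by $z$ yields
\begin{equation}\label{curve}
G\bigl(k,\sqrt{m/k}\bigr)=\Psi(bm/k,x)+O(\eta).
\end{equation}
So $G$ is known along a curve, and \eqref{mono} bounds it elsewhere. If $0<c\leqslant1$, take $k=\lceil m/c^2\rceil$. Then
\[
G\bigl(k,\sqrt{m/k}\bigr)\leqslant G(m,c)\leqslant G(m,1).
\]
If $c>1$, take $k=\lfloor m/c^2\rfloor$, and both inequalities are reversed. In either case $\sqrt{m/k}=c+O(1/m)$, so \eqref{prop} and \eqref{curve} give
\begin{equation}\label{Gb}
\Psi(z_-b,x)-C\eta\leqslant G(m,c)\leqslant\Psi(z_+b,x)+C\eta.
\end{equation}
If $c=0$, the upper bound holds in the same way, and the lower bound in \eqref{main} is already given by \eqref{little}.

We now apply Proposition \ref{p:rep} to the original system. Using $I\leqslant1$ in the error term, we obtain $bI\leqslant Cb^{3/4}$ from the upper bound in \eqref{Gb}. Inserting this in the error term gives
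\begin{equation}\label{IG}
|bI-G(m,c)|\leqslant C\bigl(\eta+\sqrt b\,\delta_m+\rho(b)\bigr).
\end{equation}
By Lemma \ref{l:small}, the right-hand side is $o(\sqrt b)$, and it is $O(\eta)$ if $\e[A^3]<\infty$. Its running supremum has the same properties. This proves \eqref{main} in the present range. Theorem \ref{t:var} follows in this range from \eqref{IG} and \eqref{mono}.

If $B$ is constant, then $K^{(k)}=0$ and $G$ does not depend on $k$. For $c>0$, the number $G(m,c)$ therefore lies between the values of \eqref{curve} at $k=\lceil m/c^2\rceil$ and $k=\lfloor m/c^2\rfloor$. For $c=0$ we have $G(m,0)\leqslant x^-$ by Lemma \ref{l:est}(a), and we use \eqref{little}. This proves (i).

For the distribution in (ii) we have $g_k\leqslant1/b$ for $k\geqslant1$. Thus $(g*Z)_j$ is normal with variance at most $1+\mu/b\leqslant4$. Lemma \ref{l:est}(a) gives $\|g*Z\|\leqslant C\sqrt{\log b}$, and hence $|G(m,c)-G(m,1)|\leqslant C\sqrt{m\log b}$. Now (ii) follows from \eqref{IG} and from \eqref{curve} with $k=m$.

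\emph{Suppose next that $x<-b^{3/4}$.} Let $b_0\in(1,b)$ solve $b_0-b_0^{3/4}=N$, and scale the preparation times down to mean $b_0$. By \eqref{scale}, this does not decrease $N-b\theta=bI-x^-$. The scaled system belongs to the first case, so \eqref{little} and \eqref{prop} give
\[
0\leqslant bI-x^-\leqslant z_+b_0^{1/4}+\varepsilon(b_0)\leqslant z_+b^{1/4}+\varepsilon(b).
\]
Also $0\leqslant\Psi(z_\pm b,x)-x^-\leqslant z_+b^{1/4}$. All assertions of both theorems follow after adding $z_+b^{1/4}$ to $\varepsilon(b)$.
\end{proof}

\begin{remark}
To the order considered here, constant preparation times are the best case for the server when $c<1$ and the worst case when $c>1$. Theorem \ref{t:var} shows that in large systems $F_A$ may be replaced by a two-moment fit, as is done in the numerical work of \cite{VA}. The errors are additive, so we claim no relative accuracy when $I$ is much smaller than $b^{-1/2}$.
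\end{remark}

\section{The waiting time distribution}\label{s:dist}
For the distribution of $W$ we need some regularity. Write $\bar F=1-F_B$. We assume that $B$ has a density $f$, extended by zero to the negative axis, such that for some constant $H$
\begin{equation}\label{H}
f\leqslant\frac Hb\,\bar F\qquad\text{and}\qquad\operatorname{TV}(f)\leqslant\frac Hb,
\end{equation}
where $\operatorname{TV}$ denotes total variation on $\mathbb R$. This condition is invariant under scaling of $B$. Every phase-type distribution without an atom at zero satisfies it for some $H$. We let $\p[W>t]$ stand for any limit point of $n^{-1}\sum_{i\leqslant n}\p[W_i>t]$.

\begin{theorem}\label{t:dist}
Suppose that $b\geqslant1$, that \eqref{H} holds, and that $N\geqslant b-H\sqrt b$. Then
\[
\bigl|\p[W>t]-\e[W]\,e^{-t}\bigr|\leqslant Cb^{-3/4},\qquad t\geqslant0,
\]
where $C$ depends only on $F_A$ and $H$.
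\end{theorem}

Thus, if $H$ is fixed and $(N-b)/\sqrt b\to\beta$, then $\sqrt b\,\p[W>t]$ lies asymptotically between $\Psi(1,\beta)e^{-t}$ and $\Psi(c^2,\beta)e^{-t}$.

\begin{proof}
Since $W_n\leqslant B_{n-1}$, we have $\e[W]\leqslant b$, and we may assume that $b$ is large. Theorem \ref{t:main} gives $I\leqslant Cb^{-1/2}$, so $\theta\geqslant1/2$.

We work in continuous time and write
\[
\av V=\limsup_{T\to\infty}\frac1T\int_0^T\e[V(t)]\,dt,\qquad(q\star V)(t)=\int_{[0,t]}q(t-s)\,dV(s),
\]
for processes that vanish at negative times. Let $D(t)$ be the number of completed services and $L(t)$ the total waiting time up to $t$. Let $S_n=D_n-A_n$. As in \eqref{balance},
\[
D(t)=t-L(t)+M(t)+R(t),\qquad M(t)=\sum_{S_n\leqslant t}(1-A_n),
\]
where $R(t)$ is the remaining service time minus the indicator that a service is in progress. By Wald's identity, $\av{|R|}\leqslant1+\e[A^2]/2$. For $q=f$ and $q=\bar F\ind_{[0,\infty)}$, orthogonality of the terms of $M$ and integration by parts give
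\[
\av{(q\star M)^2}\leqslant c^2\int q^2,\qquad\av{|q\star R|}\leqslant C\operatorname{TV}(q).
\]

With the hazard rate $h=f/\bar F$, the number of customers in preparation and the stochastic intensity at which preparations end are
\[
Q(t)=\sum_{D_n\leqslant t}\ind\{B_n>t-D_n\},\qquad
\lambda(t)=\sum_{D_n\leqslant t}h(t-D_n)\ind\{B_n>t-D_n\},
\]
where $n\geqslant1$ in both sums. The time $D_n$ is determined by the service times and $B_1,\dots,B_{n-1}$. So at each $t$, the variables $Q-\bar F\star D$ and $\lambda-f\star D$ are sums of martingale differences, with second moments at most $\e[Q(t)]$ and $(H/b)^2\e[Q(t)]$. Moreover $\av Q\leqslant b$, $\int_0^\infty\bar F^2\leqslant b$ and $\int f^2\leqslant H/b$. Hence
\begin{align*}
Q(t)&=\int_0^t\bar F-\bar F\star L+V_1+V_2,&\av{V_1^2}&\leqslant Cb,&\av{|V_2|}&\leqslant C,\\
\lambda(t)&=F_B(t)-f\star L+U_1+U_2,&\av{U_1^2}&\leqslant C/b,&\av{|U_2|}&\leqslant C/b.
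\end{align*}
While the server waits we have $Q=N$, and at those times
\[
0\leqslant f\star L\leqslant\frac Hb\,\bar F\star L\leqslant\frac Hb\bigl(H\sqrt b+|V_1|+|V_2|\bigr).
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{int}
\av{|\lambda-1|\,\ind\{Q=N\}}\leqslant C\bigl(I/\sqrt b+\sqrt{I/b}+1/b\bigr)\leqslant Cb^{-3/4}.
\end{equation}

Let $Tn_T(s)$ be the expected number of waiting periods in $[0,T]$ that are longer than $s$, the last one being cut off at $T$. Put $u_T(s)=\int_s^\infty n_T$. Then $Tu_T(s)$ is the expected time in $[0,T]$ at which the current wait has already lasted longer than $s$. The expected number of waits that end at such a time is the expected integral of $\lambda$ over these times. By \eqref{int},
\[
\sup_s|n_T(s)-u_T(s)|\leqslant\eta_T,\qquad\text{with}\quad\limsup_{T\to\infty}\eta_T\leqslant Cb^{-3/4}.
\]
Since $u_T'=-n_T$ almost everywhere, integration gives $|u_T(s)-u_T(0)e^{-s}|\leqslant\eta_T$. Hence $|n_T(s)-u_T(0)e^{-s}|\leqslant2\eta_T$.

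Finally, $u_T(0)\to I$. Also $D(T)/T\to\theta$ in mean, because $D(T)$ is bounded by the renewal counting process of the $A_n$. So $Tn_T(s)$ differs from $\sum_{i\leqslant\theta T}\p[W_i>s]$ by $o(T)$. Dividing by $\theta T$ and using $I/\theta=\e[W]$ completes the proof.
\end{proof}

\section{Performance comparison}\label{s:comp}
Suppose now that the server must visit the points in cyclic order, as in \cite{VA,DPV}. We mark this alternating system with the superscript $\mathrm A$ and the machine repair system with $\mathrm{NA}$. In \eqref{rec} we then have $T_n=D_{n-N}+B_{n-N}$ for $n>N$. Equivalently,
\begin{equation}\label{cyc}
W^{\mathrm A}_n=\max\Bigl\{0,\ B_{n-N}-\sum_{i=n-N+1}^{n-1}(A_i+W_i^{\mathrm A})\Bigr\}.
\end{equation}
For $N=2$ this is the Lindley-type equation of \cite{VA}. The long-run mean $\e[W^{\mathrm A}]$ exists by the argument of Section \ref{s:model}.

\subsection{Mean waiting times}
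The alternating system has no near-insensitivity.

\begin{proposition}
Fix $N$, $F_A$ and $b$. Among all $F_B$ with mean $b$, the quantity $\e[W^{\mathrm A}]$ is smallest for constant $B$, where it equals $\e[W^{\mathrm{NA}}]$. Its supremum is $b$.
\end{proposition}

\begin{proof}
The time $D_n^{\mathrm A}$ is a maximum of sums of input variables, so the first claim follows from Jensen's inequality. For constant $B$ the two definitions of $T_n$ coincide. By \eqref{cyc}, $\e[W^{\mathrm A}]\leqslant b$. Now let $B$ equal $b/p$ with probability $p$ and zero otherwise. If $B_{n-N}=b/p$ and the preceding $N-1$ preparation times vanish, then the waiting times in the sum in \eqref{cyc} vanish. Hence $\e[W^{\mathrm A}]\geqslant p(1-p)^{N-1}(b/p-N)$, which tends to $b$ as $p\to0$.
\end{proof}

At $b=N$, the fraction of time that the alternating server waits therefore has infimum $(c\sqrt{2/\pi}+o(1))/\sqrt N$ and supremum $N/(N+1)$. The range tends to one, whereas the range in Corollary \ref{c:gap} tends to zero.

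\subsection{The probability of waiting}
For two points, Vlasiou and Adan \cite{VA} showed that the alternating server waits at least as long on average, but no more often. At critical load both effects become extreme.

\begin{theorem}
Let $c>0$. Let $B=b\hat B$, where $\hat B$ is a fixed random variable with mean one and finite variance that satisfies \eqref{H}. If $b\to\infty$ and $(N-b)/\sqrt b\to\beta\in\mathbb R$, then
\[
\e[W^{\mathrm{NA}}]\to0,\qquad\e[W^{\mathrm A}]\to\infty,\qquad
\frac{\p[W^{\mathrm A}>0]}{\p[W^{\mathrm{NA}}>0]}\to0.
\]
\end{theorem}

\begin{proof}
By Theorems \ref{t:main} and \ref{t:dist}, both $\e[W^{\mathrm{NA}}]$ and $\p[W^{\mathrm{NA}}>0]$ are of exact order $N^{-1/2}$.

Let $a_N$ be the expected maximum of $N$ independent copies of $\hat B$. A variable with bounded hazard rate is unbounded, so $a_N\to\infty$. The variance is finite, so $a_N=o(\sqrt N)$. The preparations for services $n+1,\dots,n+N$ have all started by time $D_n^{\mathrm A}$, so the total wait for these services is at most the longest of these preparation times. On the other hand, $D^{\mathrm A}_{n+2N}-D^{\mathrm A}_n\geqslant\max_{n<i\leqslant n+N}B_i$. Thus
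\[
\frac{b\,a_N}{2N}-1\leqslant\e[W^{\mathrm A}]\leqslant\frac{b\,a_N}N.
\]
In \eqref{cyc}, $B_{n-N}$ is independent of the sum. Moreover \eqref{H} gives $\p[B>s]\leqslant(H/b)\,\e[(B-s)^+]$ for $s\geqslant0$. Hence $\p[W^{\mathrm A}>0]\leqslant(H/b)\,\e[W^{\mathrm A}]=o(N^{-1/2})$.
\end{proof}

\appendix
\section{Normal approximation of Erlang's formula}\label{s:app}
For fixed $\beta=(N-b)/\sqrt b$ the approximation \eqref{normal} is classical; see Jagerman \cite{Jag}. We check that it holds uniformly in $N$. We may assume that $b$ is large. We have
\[
\frac1{\sqrt b\,\Erl(N,b)}=\int_0^\infty e^{-u\sqrt b}\Bigl(1+\frac u{\sqrt b}\Bigr)^Ndu,\qquad
\frac1{\psi(\beta)}=\int_0^\infty e^{\beta u-u^2/2}\,du.
\]
Let $|\beta|\leqslant b^{1/10}$. For $u\leqslant b^{1/6}$, the ratio of the two integrands is $1+O((|\beta|u^2+u^3)/\sqrt b)$. Both integrands are log-concave, equal one at zero, and are at most $\exp(-b^{1/3}/4)$ at $b^{1/6}$. The remaining parts of the integrals are therefore at most $\exp(-b^{1/3}/4)$. Under the probability density proportional to the second integrand, $|\beta|u^2+u^3$ has mean at most $C(1+\beta^+)^3$. So the ratio of the integrals is $1+O((1+\beta^+)^3/\sqrt b)$, and
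\[
|b\Erl(N,b)-\Psi(b,N-b)|\leqslant C\psi(\beta)(1+\beta^+)^3\leqslant Cb^{1/10}.
\]

Now let $|\beta|>b^{1/10}$. By \eqref{prop}, $\Psi(b,N-b)$ is within $b^{2/5}$ of $(N-b)^-$. The nonnegative quantity $b\Erl(N,b)-(N-b)^-$ decreases in $N$ for $N\geqslant b$. For $N\leqslant b$ it equals $\e[N-\Pi\mid\Pi\leqslant N]$, with $\Pi$ Poisson of mean $b$, and this increases in $N$ by log-concavity. So the quantity is bounded by its values at the extreme integers of the range already treated. These are $O(b^{2/5})$, which proves \eqref{normal}.

\begin{thebibliography}{99}
\bibitem{Bor} A.A. Borovkov, \emph{Stochastic Processes in Queueing Theory}, Springer, New York, 1976.
\bibitem{BS} B.D. Bunday and R.E. Scraton, The $G/M/r$ machine interference model, \emph{European J. Oper. Res.} \textbf{4} (1980), 399--402.
\bibitem{DPV} J.L. Dorsman, N. Perel and M. Vlasiou, Server waiting times in infinite supply polling systems with preparation times, \emph{Probab. Engrg. Inform. Sci.} \textbf{30} (2016), 153--184.
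\bibitem{Jag} D.L. Jagerman, Some properties of the Erlang loss function, \emph{Bell System Tech. J.} \textbf{53} (1974), 525--551.
\bibitem{KP} E.V. Krichagina and A.A. Puhalskii, A heavy-traffic analysis of a closed queueing system with a $GI/\infty$ service center, \emph{Queueing Systems} \textbf{25} (1997), 235--280.
\bibitem{Nag} S.V. Nagaev, Some limit theorems for large deviations, \emph{Theory Probab. Appl.} \textbf{10} (1965), 214--235.
\bibitem{Sam} M.R. Sampford, Some inequalities on Mill's ratio and related functions, \emph{Ann. Math. Statist.} \textbf{24} (1953), 130--132.
\bibitem{Sev} B.A. Sevastyanov, An ergodic theorem for Markov processes and its application to telephone systems with refusals, \emph{Theory Probab. Appl.} \textbf{2} (1957), 104--112.
\bibitem{Tak} L. Tak\'acs, \emph{Introduction to the Theory of Queues}, Oxford University Press, New York, 1962.
\bibitem{VA} M. Vlasiou and I.J.B.F. Adan, An alternating service problem, \emph{Probab. Engrg. Inform. Sci.} \textbf{19} (2005), 409--426; arXiv:1404.5534.
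\bibitem{WC} M. Wang and P. Chakraborty, Volterra--Skorokhod reflection and fluid limits of loss queues, arXiv:2610.22607 (2026).
\bibitem{Whi} W. Whitt, Heavy-traffic approximations for service systems with blocking, \emph{AT\&T Bell Lab. Tech. J.} \textbf{63} (1984), 689--708.
\end{thebibliography}

\end{document}
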